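\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Acal}{\mathcal A}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{Ranking Surrogate Predictions Is as Hard as Solving the Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing the better of two surrogate predictions requires only one coordinate of the unknown solution, which suggests that selection should be much cheaper than solving. We prove that for general-purpose selectors under a squared Hilbert loss it is not. A program that does better than a coin flip on Gaussian candidate pairs can be converted into a solver for the whole solution. The overhead per digit is polynomial in the inverse of its advantage, in the number of times it reverses its preference along a random arc, and in the logarithm of its algebraic size. The dimension enters only through that logarithm, and the equation does not enter at all, whereas any conversion that sees only the selector's answers loses a factor of the dimension. For selectors that become correct as the candidate errors tend to zero, no regularity is needed: for every polynomial discretization, their least arithmetic cost equals that of one linearized solve to arbitrary accuracy, up to an absolute constant and the cost of a residual. A single shared physics response is therefore an essentially optimal way to rank.
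\end{abstract}

\section{Introduction}

Learned surrogates for partial differential equations (PDEs) are useful because they avoid a numerical solve. When several surrogates disagree on a new input, one of their predictions must be chosen, and the saving survives only if the choice is also cheaper than a solve.

Liang and Liu~\cite{LL} give a reason to expect that it can be. Under a squared Hilbert loss, the ordering of $N$ candidates depends on at most $N-1$ linear coordinates of the solution, whatever the size of the grid. They estimate these coordinates from one linearized solve at a library anchor, which they call a shared physics response, and recover more than 99\% of the non-tied pairwise preferences in their main experiment. That response, like earlier residual corrections~\cite{Cao,Jha}, is nevertheless a full-state solve. In the same experiment its output was always at least as accurate as the best candidate, and a pilot that examined comparison directions one at a time saved no work. The question left open is whether some other method can turn the saving in information into a saving in computation.

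We show that no general-purpose method can. The few coordinates that decide a comparison depend on the candidates, and a selector has to handle whichever candidates arrive. Its decision boundary, viewed as a surface in the space of candidates, has a mean normal that points toward the solution. Reverse-mode differentiation returns all components of a normal vector at the cost of a few runs. The difficulty is that a selector is discontinuous, may often be wrong and may contain a great many irrelevant branches, so its boundary can be neither enumerated nor trusted at any one point.

Earlier reductions from checking to computing concern exact tests. Lickteig and B\"urgisser showed that deciding the graph of a polynomial permits its approximation, with a loss polynomial in the degree~\cite{Lickteig,Burgisser}. Demmel, Diament and Malajovich related guaranteed condition estimation to testing a matrix product~\cite{DDM}, and Chen recently proved that the latter has the exponent of matrix multiplication~\cite{Chen}. These arguments rely on a test polynomial that vanishes on the true boundary. A selector with 80\% accuracy need not have one. Optimization from comparisons tolerates errors, but pays at least a factor of the dimension~\cite{JNR}. Methods for differentiating discontinuous programs sum over affine branch conditions, at a cost linear in their number~\cite{LYY}, sample along short segments~\cite{Adelta,Fiber}, or treat the jumps by a zeroth-order term~\cite{CFoBG}. We know of no earlier method whose cost and variance are both polylogarithmic in the dimension and in the number of branches. Ours builds on the Baur--Strassen theorem~\cite{BS}, the boundary-integral view of~\cite{LYY}, and the random circles with which Kane bounded Gaussian surface area~\cite{Kane}.

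We prove three statements. At each anchor, a selector can be replaced by a single shared proxy that ranks almost as well (Theorem~\ref{thm:proxy}). A selector that keeps any fixed advantage over a coin flip yields a geometrically convergent solver (Theorem~\ref{thm:solver}). Both conversions have polylogarithmic overhead when two regularity parameters are moderate, as they are for every polynomial score of bounded degree. Finally, for arbitrary programs, asymptotically correct selection and one linearized solve have the same cost up to a constant (Theorem~\ref{thm:constant}). A lower bound shows why the first two conversions must look inside the selector and must depend on its regularity.

\section{Results}

Let $a$ be a physical input and let $t=t(a)\in\R^n$, $n\ge2$, be the hidden task truth. Quadrature weights are absorbed into the coordinates, so a candidate $y$ has loss $R(y)=\norm{t-y}^2$. A method that ranks libraries also ranks pairs, and we therefore consider two candidates.

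A \emph{selector} is a possibly randomized program that receives $(a,y_1,y_2)$ and returns one of the candidates. It uses exact real arithmetic and sign tests, and executes at most $T\ge n$ operations. The model is specified in Methods. The letter $C$ denotes absolute constants.

\subsection{Selection quality is the fraction of the oracle gain that is realized}

Fix an anchor $w\ne t$ and a spread $\sigma>0$, and present the pair
\begin{equation}
 (w+\sigma g,\;w-\sigma g),\qquad g\sim\mathcal N(0,I_n).
 \label{eq:pair}
\end{equation}
This is the law of two independent predictions with an arbitrary common bias and isotropic Gaussian scatter, conditional on their mean. Write $F(g)=1$ if the selector takes the first candidate and $F(g)=-1$ otherwise. Since
\begin{equation}
 R(w-\sigma g)-R(w+\sigma g)=4\sigma\ip{t-w}{g},
 \label{eq:gap}
\end{equation}
the \emph{skill} of the selector is
\begin{equation}
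 \frac{\E R(\text{coin flip})-\E R(\text{selected})}
      {\E R(\text{coin flip})-\E R(\text{better candidate})}
 =\sqrt{\frac\pi2}\,\frac{\ip{\chi}{t-w}}{\norm{t-w}},
 \qquad \chi=\E[F(g)g].
 \label{eq:skill}
\end{equation}
Expectations include the selector's own randomness. We have $\norm\chi\le\sqrt{2/\pi}$.

A coin flip has skill zero and the oracle has skill one. Pairwise accuracy of 80\% gives skill above $0.1$. Indeed, the worst case puts the errors on the largest gaps and has skill $1-2e^{-h^2/2}$, where $h\approx1.28$ is the 90th Gaussian percentile. The rule that takes the candidate nearer to a fixed proxy $q\neq w$ has $F(g)=\sgn\ip{q-w}{g}$, so its skill is the cosine of the angle between $q-w$ and $t-w$.

Two parameters describe the regularity of a selector at $(w,\sigma)$. Neither involves $t$. For independent standard Gaussian vectors $g,v$, consider the quarter circle
\begin{equation}
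 x(\tau)=\frac{1-\tau^2}{1+\tau^2}\,g+\frac{2\tau}{1+\tau^2}\,v,
 \qquad 0\le\tau\le1.
 \label{eq:arc}
\end{equation}
Every $x(\tau)$ is standard Gaussian. With the selector's seed held fixed, let $k$ count the points at which the left and right limits of $F(x(\tau))$ differ. A \emph{reversal bound} is a number $K\ge1$ with $\E k^2\le K^2$. It depends only on the decisions made, and the oracle has $K=1$ however it is implemented.

Each sign test examines a polynomial in $g$. An \emph{algebraic size} is an integer $M\ge n$ such that, for every seed and every subspace $V$ of dimension at most three, the degrees of all tests reached from points of $V$ sum to at most $M$. Only $\log M$ enters our bounds.

A selector that compares polynomial scores of degree $D$ has $K\le2D$ and $M=\max(n,D)$. For a cubic PDE, $D=6$ covers the squared residual in every fixed Hilbert norm, including preconditioned, dual and randomly sketched versions. A shared response at the mean anchor has $K=1$ and $M=n$. For a network with $\Delta$ layers of products or sign tests, separated by arbitrary linear maps, each layer splits a region of $V$ into at most $(CT2^\Delta)^3$ sign patterns~\cite{PR}. Hence $\log M\le C\Delta(\Delta+\log T)$.

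\subsection{A single shared proxy reproduces the skill of a selector}

Equation~\eqref{eq:skill} shows that the vector $\chi$ determines the skill of the selector against every possible truth. The obvious estimator $F(g)g$ has second moment $n$. Our main technical result removes this factor.

\begin{proposition}[Cheap estimation of the mean decision normal]
\label{prop:estimator}
Given a selector, $(a,w,\sigma)$, bounds $K,M$ and $0<\varepsilon<1$, an explicit randomized procedure returns $Z\in\R^n$ with
\[
 \norm{\E Z-\chi}\le\varepsilon,\qquad
 \E\norm Z^2\le CK^4\varepsilon^{-2},
\]
at expected cost at most $CTK^5\varepsilon^{-6}\log^{11}(KM/\varepsilon)$.
\end{proposition}

The procedure searches the arc~\eqref{eq:arc} for reversals and differentiates a test at each one it finds. It cannot find them all, and simply ignoring the others would introduce an uncontrolled bias. We therefore replace the average of $F$ on the arc by a nearby quantity whose exact gradient involves only reversals that a short search does find. The construction is given in Methods and analysed in Supplementary Sections~\ref{sec:average}--\ref{sec:assembly}.

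\begin{theorem}[Extraction of a shared proxy]
\label{thm:proxy}
Given the same data, a proxy $q$ can be computed at expected cost $CT(K\log M/\varepsilon)^C$ such that the following holds with probability at least $0.9$. For every truth $t$ against which the selector has skill $\gamma\ge\varepsilon$, ranking by distance to $q$ has skill at least $\gamma-\varepsilon$. Moreover, the ray from $w$ through $q$ passes within
\[
 \sqrt{1-(\gamma-\varepsilon)^2}\;\norm{t-w}
\]
of $t$.
\end{theorem}

\begin{proof}
Average $CK^4\varepsilon^{-4}$ independent estimates with bias at most $\varepsilon/6$. By Chebyshev's inequality, the mean $\widehat\chi$ satisfies $\norm{\widehat\chi-\chi}\le\varepsilon/3$ with probability at least $0.9$. Put $q=w+\widehat\chi$ and $\varepsilon'=\sqrt{\pi/2}\,\varepsilon/3<\varepsilon/2$. By Eq.~\eqref{eq:skill} and $\norm\chi\le\sqrt{2/\pi}$, the cosine of the angle between $\widehat\chi$ and $t-w$ is at least $(\gamma-\varepsilon')/(1+\varepsilon')\ge\gamma-2\varepsilon'$. Both claims follow.
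\end{proof}

The theorem applies to one input and one anchor, with no assumption on the selector elsewhere. Wherever a selector ranks nearly perfectly, it already contains the direction of an accurate full-state correction.

\subsection{Any sustained advantage over a coin flip yields a solver}

A weak selector supplies only a rough direction and no step length. This is enough, provided that the advantage persists as the anchor improves.

\begin{theorem}[Weak selection implies accurate solution]
\label{thm:solver}
Let $0<\gamma\le1$ and $0<\rho_*<\rho_0$, and suppose a point within $\rho_0$ of $t$ is known. Assume that for each $\rho\in[\rho_*,\rho_0]$ a spread $\sigma(\rho)$ is given at which the selector has
\begin{enumerate}
\item[(i)] reversal bound $K$ and algebraic size $M$ whenever $\norm{w-t}\le2\rho$;
\item[(ii)] skill at least $\gamma$ whenever $\gamma\rho/64\le\norm{w-t}\le2\rho$.
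\end{enumerate}
Then an explicit procedure returns $q$ with $\norm{q-t}\le\rho_*$, with probability at least $0.9$, using at most
\begin{equation}
 CT\left(\frac{K\log M}{\gamma}\right)^{C} b\log^2 b,
 \qquad b=2+\log\frac{\rho_0}{\rho_*},
 \label{eq:cost}
\end{equation}
operations. It accesses the equation only through the selector.
\end{theorem}

\begin{proof}
We use restarted stochastic approximation with the median device of Nemirovski and Yudin~\cite{NY}. Suppose that $\norm{w_0-t}\le\rho$. Let $\mathcal P$ be the projection onto the ball of radius $\rho$ about $w_0$, which contains $t$, and iterate
\[
 w_{i+1}=\mathcal P(w_i+hZ_i).
\]
Here $Z_i$ is given by Proposition~\ref{prop:estimator} at $(w_i,\sigma(\rho))$ with $\varepsilon=\gamma/4$. Its conditional second moment is at most $V=CK^4\gamma^{-2}$. With $e_i=t-w_i$,
\[
 \E\bigl[\ip{Z_i}{e_i}\mid w_i\bigr]\ge\frac\gamma2\norm{e_i}-\frac{\gamma\rho}{32}.
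\]
If $\norm{e_i}\ge\gamma\rho/64$, this follows from (ii) and $\sqrt{2/\pi}-1/4>1/2$. Otherwise it follows from $\norm{\E[Z_i\mid w_i]}\le3/2$. Since $\mathcal P$ is nonexpansive,
\[
 \E\norm{e_{i+1}}^2\le\E\norm{e_i}^2-h\gamma\,\E\norm{e_i}
 +\frac{h\gamma\rho}{16}+h^2V.
\]
Take $h=\gamma\rho/(100V)$ and $m=\lceil10^4V/\gamma^2\rceil$, and sum over $0\le i<m$. The mean iterate $\bar w$ satisfies
\[
 \E\norm{\bar w-t}\le\frac{\rho^2}{h\gamma m}+\frac\rho{16}+\frac{hV}\gamma<\frac\rho{12}.
\]
It is therefore within $\rho/4$ of $t$ with probability at least $2/3$.

Repeat this run independently $C\log b$ times, and keep an output that is within $\rho/2$ of more than half of the outputs. If more than half of the runs succeed, such an output exists, and every such output is within $3\rho/4$ of $t$. Restart there with radius $3\rho/4$. After $O(b)$ rounds the radius is at most $\rho_*$. By Hoeffding's inequality, all rounds succeed with probability at least $0.95$.

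The expected cost up to and including the first failed round has the form~\eqref{eq:cost}. Stopping at twenty times that bound loses at most a further $0.05$ in probability.
\end{proof}

The converse is immediate. Suppose a solver reaches accuracy $\rho_*$ with probability $0.9$. Ranking by distance to its output has $K=1$, $M=n$ and skill at least $0.9\sqrt3/2-0.1>0.6$ at all anchors with $\norm{w-t}\ge2\rho_*$.

In particular, consider selectors with constant skill and with $K$ and $\log M$ polylogarithmic in $n$. A family of problems has such selectors of near-linear cost over every polynomial range of error scales if and only if it has solvers of near-linear cost for every polynomial error reduction. No linearity, monotonicity or stability is assumed. The truth may be a discrete solution, a sampled continuum solution with shocks, or the output of a simulator different from the one used by the selector.

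\subsection{Asymptotically correct selection costs one linearized solve}

The shared response becomes exact as the candidate errors tend to zero. For selectors with this property, both regularity parameters can be dropped and the overhead is constant.

Let the discrete equation be $\Acal(a,u)=f$, with input $(a,f)$ and task truth $u\in\R^n$. Assume that $\Acal$ is a polynomial map evaluated by $T_{\Acal}\ge n$ additions, subtractions and multiplications. Write $L=D_u\Acal(a,w)$ and assume $\det L\not\equiv0$. If $L$ is invertible and $f=\Acal(a,w)+\rho r$, the solution near $w$ is $u=w+\rho L^{-1}r+O(\rho^2)$. Hence
\[
 R(w-\rho d)-R(w+\rho d)=4\rho^2\ip{L^{-1}r}{d}+O(\rho^3).
\]

Call a selector \emph{consistent} if there is a nonempty open set $U$ of pairs $(a,w)$, with $L$ invertible, on which the following holds. For all $r,d$ with $\ip{L^{-1}r}{d}\ne0$, the probability that it takes the better of $w\pm\rho d$ has lower limit at least $2/3$ as $\rho\downarrow0$. No rate or uniformity is required.

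A \emph{limiting linear solver} is a branch-free program with inputs $(a,w,r,\varepsilon)$ whose output tends to $L^{-1}r$ as $\varepsilon\downarrow0$, for all $r$ and all $(a,w)$ outside a proper algebraic set. Its cost does not depend on the accuracy. This is approximative computation in the sense of algebraic complexity theory~\cite{Burgisser}.

\begin{theorem}[Constant-factor optimality of the shared response]
\label{thm:constant}
Let $T_{\rm sel}$ and $T_{\rm lin}$ be the least costs of a consistent selector and of a limiting linear solver. For every $\Acal$,
\[
 C^{-1}(T_{\rm lin}+T_{\Acal})\le T_{\rm sel}+T_{\Acal}\le C(T_{\rm lin}+T_{\Acal}).
\]
\end{theorem}

\begin{proof}
For the upper bound, form the candidate mean $w$ and the residual $\rho r=f-\Acal(a,w)$. Run the solver on $r/\norm r_\infty$ with $\varepsilon=\norm{\rho r}_\infty$, guarding each division by a test. Decide by the sign of the inner product of its output with $y_1-y_2$. This selector is consistent.

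For the lower bound, take a consistent selector of cost $T$. Substitute $f=\Acal(a,w)+\rho r$ and $y_{1,2}=w\pm\rho d$. Every test that is not identically zero becomes a polynomial
\[
 p=\rho^j\bigl(p_0(a,w,r,d)+O(\rho)\bigr),\qquad p_0\ne0.
\]
Put $\widetilde p(a,w,x,d)=p_0(a,w,Lx,d)$, which is also nonzero, and $\Gamma=\ip xd$.

We first show that $\Gamma$ divides some $\widetilde p$, for some seed. Parametrize the quadric $\Gamma=0$ by solving for $d_n$, and draw $(a,w)\in U$ and a point of the quadric from a density in these parameters. Since $n\ge2$, $\Gamma$ is irreducible. A polynomial that it does not divide therefore restricts to a nonzero rational function of the parameters, and is almost surely nonzero.

Suppose that $\Gamma$ divides no $\widetilde p$. For fixed seed and $(a,w,r,d)$, the output is eventually constant as $\rho\downarrow0$; call this the limiting output. Almost surely, for all small $h>0$, every $\widetilde p$ has the same nonzero sign at $(x,d+hx)$ and $(x,d-hx)$. The two limiting outputs then agree. Thus the probability that they differ tends to zero with $h$. The correct answers at these two points are opposite, so consistency makes that probability at least $1/3$. This is a contradiction.

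Fix a test with $\widetilde p=\Gamma^eG$, where $e\ge1$ and $\Gamma\nmid G$. Choose real constants $x_0\ne0$ and $d_0$ with $\ip{x_0}{d_0}=0$ and $G(\cdot,\cdot,x_0,d_0)\not\equiv0$. Exclude those $(a,w)$ at which this polynomial or $\det L$ vanishes. Given $(a,w,r,\varepsilon)$, compute
\[
 r_0=Lx_0,\qquad d_\varepsilon=d_0+\frac{\varepsilon x_0}{\norm{x_0}^2},\qquad
 Y_\rho=\frac\varepsilon e\,\frac{\partial}{\partial h}\bigg|_{h=0}
 \frac{\nabla_dp}{p}(\rho;a,w,r_0+hr,d_\varepsilon).
\]
The manufactured residual $r_0$ places us next to the decision boundary without a solve. The factor $\rho^j$ cancels in $Y_\rho$, so $Y_0$ is defined. Write $x=L^{-1}r$. Since $\Gamma(x_0,d_\varepsilon)=\varepsilon$, differentiation of $e\ln|\Gamma|+\ln|G|$ gives
\[
 Y_0=x-\frac{\ip{x}{d_\varepsilon}}{\varepsilon}\,x_0+O(\varepsilon).
\]
The vector $Y_\rho/\varepsilon$ is a polynomial divided by $(p_0+O(\rho))^2$, and $|p_0|$ is of exact order $\varepsilon^e$ here. Choosing $\rho=\varepsilon^{3e}$ therefore gives $Y_\rho=Y_0+O(\varepsilon)$.

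Let $Y^\perp$ be the component of $Y_\rho$ orthogonal to $x_0$. It tends to the corresponding component $x^\perp$ of $x$. If $x=x^\perp+cx_0$, then $r-Lx^\perp=cr_0$. Consequently
\[
 Y^\perp+\frac{\ip{r-LY^\perp}{r_0}}{\norm{r_0}^2}\,x_0\;\longrightarrow\;L^{-1}r .
\]

Evaluating $p$ costs $O(T+T_{\Acal})$. The gradient~\cite{BS} and the directional derivative each multiply this by a constant. A product with $L$ costs $O(T_{\Acal})$. Finally $e\le2^{O(T)}$, so repeated squaring gives $\varepsilon^{3e}$ in $O(T)$ operations.
\end{proof}

Locating a multiple of the boundary equation among the tests follows Lickteig and B\"urgisser~\cite{Lickteig,Burgisser}. The manufactured residual avoids their loss in the degree, which grows with $n$ here. The theorem also applies to error estimation. An asymptotically exact estimator of $\norm{u-y}^2$ gives a consistent selector in two calls, so it too costs as much as a limiting linear solve.

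\subsection{Access to the tests and control of reversals are both necessary}

\begin{proposition}[Limits of the conversion]
\label{prop:lower}
Let $n$ be odd, $w=0$, $\sigma=1$, and let $t$ be uniform on $\{\pm1\}^n$. Consider a procedure that learns about $t$ only from $Q$ runs of a selector, and returns a proxy of skill at least $1/2$ with probability $0.9$.
\begin{enumerate}
\item[(i)] If it sees only the decisions, then $Q=\Omega(n)$, even for the oracle.
\item[(ii)] There is a selector with skill at least $1/\sqrt3$, $K\le n$ and $M\le n^C$ for which $Q=\Omega(n/\log n)$, even if the procedure sees every tested polynomial in full.
\end{enumerate}
\end{proposition}

\begin{proof}
By Hoeffding's inequality, a fixed proxy has skill at least $1/2$ for at most a fraction $e^{-n/8}$ of the truths. Fix all random seeds. In (i) there are at most $2^Q$ possible outputs, so $2^Qe^{-n/8}\ge0.9$.

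For (ii), test the sign of each $g_i$, counting zero as positive, and return the sign of $S=\sum_it_i\sgn g_i$. The skill is $\E|S|/\sqrt n\ge1/\sqrt3$, by H\"older's inequality with $\E S^2=n$ and $\E S^4\le3n^2$. Each coordinate changes sign at most once on the arc, and a three-dimensional subspace meets polynomially many sign patterns. The only tested polynomial that depends on $t$ is the constant $S$, which has $n+1$ possible values. Hence $(n+1)^Qe^{-n/8}\ge0.9$.
\end{proof}

Our conversion uses only the decisions and the tested polynomials. For such conversions, a polynomial dependence on $K$ in Theorem~\ref{thm:proxy} cannot be avoided.

\section{Discussion}

The decision quotient of Liang and Liu counts the information needed for one fixed library. A program that supplies this information for varying libraries also determines the remaining coordinates, and the results above show that they can be read from it at little extra cost. For general-purpose selectors, the full-state solve in the shared response is therefore not an inefficiency that a better algorithm will remove. A polynomial speedup in such selection would be a polynomial speedup in solving.

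The hypotheses show where savings remain possible. A selector may serve only candidates whose differences lie in a small fixed subspace, in which case our argument recovers only that projection of the truth. It may lose its skill below some error scale, in which case the derived solver stops at that scale. It may also separate only candidates whose errors differ by a fixed factor, as randomized residual estimators do after offline work~\cite{SZP}. The pairs~\eqref{eq:pair} have relative loss gaps $O(n^{-1/2})$, which is typical of comparable models with independent high-dimensional scatter, and a fixed-factor guarantee says nothing about them.

The results have three limitations. They count exact arithmetic operations and do not address roundoff. The exponents in Proposition~\ref{prop:estimator} are large, so the conversion is a complexity reduction and is not proposed as a practical solver. Theorem~\ref{thm:constant} is an existence statement for each fixed discretization, and the accuracy parameter it needs may be very small. It would be useful to find the optimal dependence on $K$ and $\gamma$, and to know whether the mean number of reversals can replace its second moment.

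\section{Methods}

\subsection*{Computational model}

For each value of its random seed, a selector is a finite algebraic computation tree of depth at most $T$. It has real constants, the operations $+,-,\times,/$ and three-way sign tests. The seed is independent of the inputs, the dependence on it is measurable, and the cost of drawing it is included in $T$.

Carrying numerators and denominators separately removes divisions at a constant factor in cost. We work with this form of the program, and degrees refer to it. In Proposition~\ref{prop:estimator} and Theorems~\ref{thm:proxy} and~\ref{thm:solver} the input $a$ is fixed, so operations that do not involve the candidates may be of any kind. The derived procedures there also use square roots and uniform and Gaussian random numbers.

The operations on the path to a test form a branch-free program for its polynomial $p$. This program can be run at any point, whether or not that point follows the path. The Baur--Strassen theorem~\cite{BS} states that a rational function computed in $T$ operations can be computed with all its first partial derivatives in $O(T)$ operations. Thus $p$ and $\nabla p$ cost $O(T)$ at any point.

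\subsection*{Task maps and correlated scatter}

If the selector takes full states and the task map is linear, compose the selector with any fixed affine right inverse of the task map. If the scatter is correlated, use the pairs $w\pm\sigma Xg$ with $X$ invertible. The gap~\eqref{eq:gap} becomes $4\sigma\ip{X^{\mathsf T}(t-w)}{g}$. Theorems~\ref{thm:proxy} and~\ref{thm:solver} then hold in the coordinates $X^{\mathsf T}w$ and $X^{\mathsf T}t$, with the proxy rule $\sgn\ip{\widehat\chi}{g}$. The costs of applying the right inverse, $X$ and $X^{-\mathsf T}$ are added to $T$.

\subsection*{Estimator of the mean decision normal}

We construct an estimator with bias $C\varepsilon$ for $\varepsilon\le1/6$. Rescaling $\varepsilon$ then gives Proposition~\ref{prop:estimator}. Set
\[
 \Lambda=\frac K\varepsilon,\quad \beta=\frac{\varepsilon}{\Lambda M},\quad B=22M,\quad
 m_1=\lceil C_1\log M\rceil,\quad m_2=\Bigl\lceil\log_2\frac{2M}\beta\Bigr\rceil,\quad
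 H=\frac{M^{16}m_2}{\beta},
\]
where $C_1$ is fixed in Lemma~\ref{lem:probe}. Let $\delta=2^{-J}$, with $J$ the least positive integer such that
\begin{equation}
 5\sqrt n\,H\,\delta B^{2m_1}\le\varepsilon/K.
 \label{eq:depth}
\end{equation}
Then $J\le C\log^2(KM/\varepsilon)$. Put
\[
 \eta=\frac\varepsilon J,\qquad \xi=\frac{\varepsilon\eta}{JK\Lambda},\qquad
 m_3=\Bigl\lceil2\xi^{-2}\ln\frac{JM}\beta\Bigr\rceil .
\]
Let $\psi$ be the odd function on $[-1,1]$ with
\[
 \psi'(y)=\lambda\min\Bigl\{1,\frac{(1-\eta-|y|)_+}{\eta}\Bigr\},
 \qquad\lambda=\frac1{1-3\eta/2}.
\]
It stretches its argument slightly and equals $\pm1$ when $\pm y\ge1-\eta$.

The dyadic subintervals of $[0,1]$ of length at least $\delta$ form a binary tree, whose leaves have length $\delta$. Write $[\cdot]_\Lambda$ for projection onto the ball of radius $\Lambda$ about the origin. For a test $p$, put
\begin{equation}
 P(\tau,g)=(1+\tau^2)^Mp(x(\tau)).
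 \label{eq:cleared}
\end{equation}
If $p$ is reached on the arc, this is a polynomial of degree at most $2M$ in $\tau$. A \emph{probe} of a leaf $[\tau_-,\tau_+]$ is drawn by choosing $i$ uniformly from $\{1,3,\dots,2m_1-1\}$, and then a uniform point of $[\tau_-+\delta B^i,\tau_-+2\delta B^i]$.

\medskip
\noindent\textbf{Algorithm 1: One estimate of $\chi$.}
\begin{enumerate}
\item Draw a seed and $g,v$, and keep them fixed. Write $f(\tau)=F(x(\tau))$.
\item Visit $[0,1]$. To visit an interval $I$, evaluate $f$ at $m_3$ independent uniform points of $I$. If $I$ is a leaf or all labels agree, let $\widehat A_I$ be the mean label. Otherwise visit both halves $I',I''$, and set $\widehat y_I=(\widehat A_{I'}+\widehat A_{I''})/2$ and $\widehat A_I=\psi(\widehat y_I)$.
\item For each visited leaf $I$, let $\widehat W_I$ be the product of $\psi'(\widehat y_{I'})$ over its proper ancestors $I'$. For other leaves set $\widehat W_I=0$.
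\item For each visited leaf $I=[\tau_-,\tau_+]$ with $f(\tau_-)\ne f(\tau_+)$, let $p$ be the first test at which the two executions diverge. Draw $m_2$ independent probes. At one that maximizes $|\partial_\tau P/P|$, compute
\[
 \widehat N_I=\frac{\nabla_gP}{\partial_\tau P}
 =\frac{(1-\tau^2)\nabla p}{(1+\tau^2)\ip{\nabla p}{x'(\tau)}+2M\tau p}.
\]
Use zero if the denominator vanishes.
\item With $\kappa=\pi/2-1$, return the sum over the leaves of step 4,
\[
 Z=\kappa^{-1}\sum_I\widehat W_I\bigl(f(\tau_+)-f(\tau_-)\bigr)[\widehat N_I]_\Lambda .
\]
\end{enumerate}

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\section*{Supplementary Information}

The selector's seed is fixed until the last paragraph of Section~\ref{sec:assembly}. Until then, all expectations, including $\chi$, are conditional on it.

\section{Arc geometry and the saturated average}
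\label{sec:average}

Let $\Pi$ be the squarefree part of the product of all nonzero test polynomials in the tree. The set $\Sigma=\{\Pi=0,\nabla\Pi\ne0\}$ is a smooth hypersurface, with unit normal $\nu$. The rest of $\{\Pi=0\}$ has dimension at most $n-2$. Exactly one irreducible factor of $\Pi$ vanishes at each point of $\Sigma$. A test that vanishes at such a point therefore vanishes on $\Sigma$ nearby.

Call $\theta\in(0,1)$ a \emph{breakpoint} if some nonzero test reached on the arc vanishes at $x(\theta)$. Almost surely $\Pi(v)\ne0$, so no such test vanishes on the whole arc and there are at most $2M$ breakpoints. A \emph{reversal} is a point with $j_\theta=f(\theta+)-f(\theta-)\ne0$. Every reversal is a breakpoint, so $k\le2M$.

\begin{lemma}[Motion of breakpoints]
\label{lem:crofton}
Almost surely the arc meets $\{\Pi=0\}$ only in $\Sigma$, transversally and away from the endpoints of the leaves. Each breakpoint then extends to a smooth local function of $g$, with
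\[
 -\nabla_g\theta=N_\theta:=\frac{1-\theta^2}{1+\theta^2}\,\frac{\nu}{\ip{\nu}{x'(\theta)}}.
\]
Summing over reversals, $\E\sum_\theta\norm{N_\theta}<\infty$ and
$\E\sum_\theta\norm{N_\theta-[N_\theta]_\Lambda}\le\E k/\Lambda$.
\end{lemma}

\begin{proof}
Put $\phi=2\arctan\tau$. Then $x=g\cos\phi+v\sin\phi$ and $z=dx/d\phi$ are obtained from $(g,v)$ by a rotation. Crossings of $\Sigma$ are the preimages of $(g,v)$ under
\[
 (0,\pi/2)\times\Sigma\times\R^n\ni(\phi,x,z)\longmapsto
 (x\cos\phi-z\sin\phi,\;x\sin\phi+z\cos\phi).
\]
The Jacobian of this map is $|\ip\nu z|$, and the Gaussian density of the image equals that of $(x,z)$. By the area formula, tangential crossings have probability zero. The singular set is missed by a dimension count. Endpoints are missed because each $x(\tau)$ has a density. The implicit function theorem now gives the formula for $\nabla_g\theta$.

Whether a transversal crossing is a reversal depends only on the point of $\Sigma$. Apply the area formula to the set of such points. For measurable $h\ge0$ and a standard Gaussian scalar $G$, it gives
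\[
 \E\sum_\theta h(|\ip\nu z|)=\E k\cdot\frac{\E[|G|\,h(|G|)]}{\E|G|},
\]
where the constant is identified by taking $h=1$. Since $d\phi/d\tau\ge1$, we have $\norm{N_\theta}\le1/|\ip\nu z|$. Take $h(s)=1/s$ for the first bound. For the second, take $h(s)=s^{-1}\mathbf 1\{s<1/\Lambda\}$ and use $\Pr(|G|<1/\Lambda)\le\E|G|/\Lambda$.
\end{proof}

Let $\mu_I$ be the mean of $f$ on $I$. Define $A_I=\mu_I$ on leaves. For any other interval of the tree, with halves $I',I''$, define
\[
 y_I=\tfrac12(A_{I'}+A_{I''}),\qquad A_I=\psi(y_I).
\]
For a leaf $I$, let $W_I$ be the product of $\psi'(y_{I'})$ over its proper ancestors. We use the elementary properties
\begin{equation}
 0\le\psi'\le\lambda\le1+2\eta,\qquad
 \operatorname{Lip}(\psi')\le\lambda/\eta,\qquad
 |\psi(y)-y|\le2\eta,\qquad\lambda^J\le2.
 \label{eq:psi}
\end{equation}
In particular, $W_I$ and $\widehat W_I$ lie in $[0,2]$.

\begin{lemma}[The weighted reversals have small bias]
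\label{lem:ideal}
The vector
\[
 Z_0=\kappa^{-1}\sum_{\text{leaves }I}W_I\sum_{\theta\in I}j_\theta[N_\theta]_\Lambda
\]
satisfies $\norm{\E Z_0-\chi}\le C(\varepsilon+\E k/\Lambda)$.
\end{lemma}

\begin{proof}
Let $\Phi=A_{[0,1]}$. Since $\E[g\mid x(\tau)]=\frac{1-\tau^2}{1+\tau^2}x(\tau)$, integration over $\tau$ gives $\E[\mu_{[0,1]}g]=\kappa\chi$. Induction on the tree and Eq.~\eqref{eq:psi} give $|\Phi-\mu_{[0,1]}|\le2J\eta=2\varepsilon$. Testing against unit vectors, we obtain
\[
 \norm{\E[\Phi g]-\kappa\chi}\le2\varepsilon .
\]

Fix $v$ with $\Pi(v)\ne0$. For every $g$, the arc meets $\{\Pi=0\}$ at finitely many parameters, and $F$ is locally constant off that set. By dominated convergence, each $\mu_I$ is continuous in $g$. It is also semialgebraic, being a signed sum of lengths of intervals with semialgebraic endpoints. Thus $\Phi$ is bounded, continuous and semialgebraic in $g$. On every line it is piecewise monotone and piecewise $C^1$, hence locally absolutely continuous.

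At almost every $(g,v)$, Lemma~\ref{lem:crofton} gives $\nabla_g\int_If=\sum_{\theta\in I}j_\theta N_\theta$. In the chain rule, the $J$ factors of $1/2$ cancel the factor $1/\delta$ in a leaf mean. Therefore
\[
 \nabla_g\Phi=\sum_IW_I\sum_{\theta\in I}j_\theta N_\theta .
\]
This is integrable, so Gaussian integration by parts gives $\E\nabla_g\Phi=\E[\Phi g]$. By Lemma~\ref{lem:crofton}, truncation changes the mean by at most $4\E k/\Lambda$.
\end{proof}

\begin{lemma}[The search finds every leaf of nonzero weight]
\label{lem:search}
Algorithm~1 visits at most $1+2Jk$ intervals. With probability at least $1-10\beta$, every leaf satisfies $|\widehat W_I-W_I|\le4J\xi/\eta$.
\end{lemma}

\begin{proof}
Almost surely an interval is split only if it contains a reversal. Given $(g,v)$, the visited intervals therefore lie in a fixed family of at most $1+2Jk\le5JM$ intervals. By Hoeffding's inequality, all their sample means are within $\xi$ of the true means, except with probability $5JM\cdot2e^{-m_3\xi^2/2}\le10\beta$. Assume that they are.

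For $s=\pm1$ we have $1-s\psi(y)\le\lambda(1-sy)$, because $\psi(s)=s$. Induction gives $1-sy_I\le2(1-s\mu_I)$ for every $I$ that is not a leaf. Suppose that the search stops at such an $I$ with all labels equal to $s$. Then $1-sy_I\le2\xi\le\eta$. Hence $A_I=s=\widehat A_I$ and $\psi'(y_I)=0$. Every leaf below $I$ therefore has true weight zero, as well as estimated weight zero.

At visited leaves, $|\widehat A_I-A_I|\le\xi$. Errors grow by at most $\lambda$ per level, so $|\widehat y_I-y_I|\le2\xi$ at every split interval. By Eq.~\eqref{eq:psi}, the products that define $\widehat W_I$ and $W_I$ differ by at most $J\lambda^J\cdot2\xi/\eta$.
\end{proof}

\section{Normals at finite resolution}
\label{sec:normals}

A leaf may still contain many breakpoints, and a test may have multiple or nearly multiple zeros there. We show that one gradient nevertheless approximates all the vectors $N_\theta$ in the leaf. The first lemma bounds logarithmic derivatives along the boundary. The second finds a large logarithmic derivative across it.

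\begin{lemma}[Logarithmic derivatives of algebraic functions]
\label{lem:algebraic}
Let $Q(\zeta,y)$ be a nonzero real polynomial of degree at most $d$, where $d\ge2$, and let $H>0$. For all $\zeta_0$ outside a set of measure at most $Cd^6/H$, every $C^1$ function with $Q(\zeta,y(\zeta))=0$ near $\zeta_0$ satisfies $|y'(\zeta_0)|\le H|y(\zeta_0)|$.
\end{lemma}

\begin{proof}
Apart from finitely many $\zeta_0$, such a function is locally a simple root of one of the at most $d$ irreducible factors of $Q$. The factor $y$ causes no exception. It thus suffices to prove the bound $Cd^5/H$ when $Q=\sum_iq_i(\zeta)y^i$ is irreducible, involves $y$ and has $q_0\ne0$.

Such a $Q$ divides neither of $Q_\zeta\pm HyQ_y$. Otherwise a nonzero complex branch would satisfy $y'=\pm Hy$, and an exponential would be algebraic. By B\'ezout's theorem, there are $O(d^2)$ values of $\zeta$ at which the leading coefficient of $Q$ vanishes, or $Q$ has a common zero with one of $y$, $Q_y$ and $Q_\zeta\pm HyQ_y$. Remove these values. Remove also all points within $4d/H$ of the real part of a root of a nonzero $q_i$. The removed set has measure $O(d^3/H)$.

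What remains is a union of $O(d^2)$ intervals. On each, the real branches are analytic and nonzero, the functions $y'/y\pm H$ have constant signs, and $|q_i'/q_i|\le H/4$ for all nonzero $q_i$. Suppose that a branch has $|y'/y|>H$ on one of these intervals. For distinct $i,j$ with $q_i,q_j\ne0$, the function
\[
 \ln\left|\frac{q_iy^i}{q_jy^j}\right|
\]
is then monotone, with derivative of modulus at least $H/2$. It lies in $[-\ln d,\ln d]$ on a set of length at most $4\ln d/H$. At every point, the two largest terms of $\sum_iq_iy^i=0$ are within a factor $d$ of each other. These $O(d^2)$ sets therefore cover the interval. The total length of all such intervals is $O(d^4\ln d/H)$.
\end{proof}

\begin{lemma}[A probe detects a nearby zero]
\label{lem:probe}
Let $P$ be a nonzero real polynomial of degree at most $2M$ with a zero in a leaf. If $C_1$ is a large enough absolute constant, a probe of that leaf satisfies $|P'/P|\ge1/(5\delta B^{2m_1})$ with probability at least $1/2$.
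\end{lemma}

\begin{proof}
We use the weak-type inequality for the Hilbert transform of a finite measure~\cite{Loomis}. Applied to a sum of point masses and Poisson kernels, it states that for all $z_1,\dots,z_m\in\mathbb C$ and $h>0$,
\begin{equation}
 \Bigl|\Bigl\{\tau\in\R:\Bigl|\sum_{j=1}^m\operatorname{Re}\frac1{\tau-z_j}\Bigr|>h\Bigr\}\Bigr|\le\frac{C_0m}h ,
 \label{eq:weak}
\end{equation}
with an absolute constant $C_0$.

Put $c=1/(40C_0)$. Let $n_i$ count the complex zeros of $P$ within $\delta B^i$ of the left endpoint $\tau_-$, with multiplicity. Then $1\le n_0\le\dots\le n_{2m_1}\le2M$. At most $\ln(2M)/\ln(1+c)$ odd indices have $n_{i+1}>(1+c)n_{i-1}$. Choose $C_1$ so that this number is at most $m_1/4$.

Fix any other odd $i$. Put $r=\delta B^i$ and let $\tau-\tau_-$ be uniform on $[r,2r]$. Split the sum $P'/P=\sum_z\operatorname{Re}(\tau-z)^{-1}$ into three parts.
\begin{itemize}
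\item Each of the $n_{i-1}$ zeros within $r/B$ of $\tau_-$ contributes at least $\frac1{2r}-\frac1{(B-1)r}\ge0.4/r$.
\item The zeros farther than $Br$ contribute at most $\frac{2M}{(B-2)r}\le0.1/r$ in total modulus.
\item At most $cn_{i-1}$ zeros remain. By Eq.~\eqref{eq:weak}, their contribution exceeds $0.1n_{i-1}/r$ in modulus with probability at most $10C_0c=1/4$.
\end{itemize}
Thus $P'/P\ge0.2/r$ with overall probability at least $1/2$.
\end{proof}

\begin{lemma}[One gradient resolves a whole leaf]
\label{lem:normal}
With probability at least $1-C\beta$, every leaf $I$ that contains a reversal has a vector $\widehat N_I$ such that
\[
 \norm{\widehat N_I-N_\theta}\le\varepsilon/K\quad\text{for every reversal }\theta\in I.
\]
For the leaves in step~4 of Algorithm~1, it is the vector computed there.
\end{lemma}

\begin{proof}
To each such leaf attach a nonzero test that is reached on the arc and has a zero in the leaf. If the end labels differ, take the first diverging test, which has opposite signs at the two ends. Otherwise take any test that vanishes at a reversal. Draw $m_2$ probes for every such leaf; those that the algorithm does not use are drawn only for the analysis. Define $\widehat N_I$ as in step~4. By Lemma~\ref{lem:probe}, except with probability $2M\cdot2^{-m_2}\le\beta$, every selected probe satisfies
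\begin{equation}
 0<|P|\le5\delta B^{2m_1}|\partial_\tau P|.
 \label{eq:across}
\end{equation}

For a fixed offset $s$, let $\mathcal B_s$ be the event that
\begin{equation}
 \norm{\nabla_gP-N_\theta\,\partial_\tau P}\le\sqrt n\,H|P|
 \quad\text{at }\tau=\theta+s
 \label{eq:along}
\end{equation}
fails for some breakpoint $\theta$ and some nonconstant test reached on the arc. We claim that $\Pr(\mathcal B_s)\le CM^{15}/H$.

Fix a coordinate $\zeta=g_i$, and condition on $v$ and the other coordinates of $g$. As $\zeta$ varies, the arc stays in one subspace of dimension at most three. At most $M$ nonconstant tests are reached from it. Each gives, through Eq.~\eqref{eq:cleared}, a nonzero polynomial of degree at most $2M$ in $\tau$ and $M$ in $\zeta$.

Take two of these polynomials, $P_1$ and $P$, and a local branch of breakpoints with $P_1(\theta(\zeta),\zeta)=0$. The function $y(\zeta)=P(\theta(\zeta)+s,\zeta)$ is a root of
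\[
 Q(\zeta,y)=\operatorname{Res}_\tau\bigl(P_1(\tau,\zeta),\,y-P(\tau+s,\zeta)\bigr).
\]
This resultant has degree at most $4M^2$. It is nonzero, since its leading coefficient in $y$ is, up to sign, a power of the leading coefficient of $P_1$. Moreover,
\[
 y'=\partial_{g_i}P-(N_\theta)_i\,\partial_\tau P .
\]
The density of $\zeta$ is at most one. By Lemma~\ref{lem:algebraic}, the probability that $|y'|>H|y|$ for some branch is at most $CM^{12}/H$. Summing over $M^2$ pairs of tests and $n\le M$ coordinates proves the claim.

Now condition on $(g,v)$. A probe at scale $r=\delta B^i$ has density $1/r$, and its offset from any breakpoint in its leaf lies in $[0,2r]$. It therefore violates Eq.~\eqref{eq:along} for that breakpoint with probability at most $r^{-1}\int_0^{2r}\mathbf 1_{\mathcal B_s}\,ds$. Sum over at most $2M$ reversals and $m_2$ probes, and take expectations. The probability of any violation is at most $CM^{16}m_2/H=C\beta$.

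When Eqs.~\eqref{eq:across} and~\eqref{eq:along} both hold, division by $|\partial_\tau P|$ and Eq.~\eqref{eq:depth} give the result.
\end{proof}

\section{Bias, variance and cost of the estimator}
\label{sec:assembly}

\begin{proof}[Proof of Proposition~\ref{prop:estimator}]
Every leaf that contributes to $Z$ contains a reversal. Hence, almost surely,
\begin{equation}
 \norm Z+\norm{Z_0}\le C\Lambda k\le C\Lambda M .
 \label{eq:crude}
\end{equation}
On each leaf, $f(\tau_+)-f(\tau_-)=\sum_{\theta\in I}j_\theta$. With the vectors of Lemma~\ref{lem:normal}, we may therefore write
\[
 \kappa(Z-Z_0)=\sum_I\sum_{\theta\in I}j_\theta
 \bigl(\widehat W_I[\widehat N_I]_\Lambda-W_I[N_\theta]_\Lambda\bigr).
\]
Projection onto a ball is nonexpansive. On the events of Lemmas~\ref{lem:search} and~\ref{lem:normal}, it follows that
\[
 \norm{Z-Z_0}\le Ck\Bigl(\frac{\Lambda J\xi}\eta+\frac\varepsilon K\Bigr)\le\frac{Ck\varepsilon}K .
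\]
By Eq.~\eqref{eq:crude}, the complementary event contributes at most $C\Lambda M\beta=C\varepsilon$ to $\E\norm{Z-Z_0}$. Together with Lemma~\ref{lem:ideal}, this bounds the bias for a fixed seed by $C\varepsilon(1+\E k/K)$.

Finally, average over the seed. Since $\E k\le K$, the bias is at most $C\varepsilon$. Equation~\eqref{eq:crude} gives
\[
 \E\norm Z^2\le C\Lambda^2K^2=CK^4\varepsilon^{-2}.
\]
The algorithm makes $O((1+Jk)m_3)$ runs of the selector and at most $km_2$ gradient evaluations, each of cost $O(T)$. We have $\xi=\varepsilon^3/(J^2K^2)$ and $J\le C\log^2(KM/\varepsilon)$. The expected cost is therefore at most
\[
 CTJ^5K^5\varepsilon^{-6}\log(KM/\varepsilon)\le CTK^5\varepsilon^{-6}\log^{11}(KM/\varepsilon).\qedhere
\]
\end{proof}

\end{document}
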